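# How Much Rationality Precludes Learning? A Sharp Threshold for the Santa Fe Bar Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Santa Fe bar problem, players with a common value who best-reply to their beliefs about crowding, and break ties with a fair coin, are known to be unable to predict crowding, except at finitely many values. This paper finds how much rationality that conflict requires. We allow unequal values and arbitrary tie-breaking, and let players fall short of a best reply by a vanishing amount $\delta_t=e^{-Rt+o(t)}$ in week $t$. Beliefs come from a fixed countable family of algorithms, such as the computable ones, or more generally from a menu of subexponential size. For almost every value of the marginal player, accurate prediction is impossible when $R$ exceeds an explicit Shannon capacity $C$. When $R\le C$, suitable fixed algorithms achieve it. For almost every common value, we also determine the least long-run mean prediction error at every rate $R$. The threshold is zero when values are distinct. For a fixed common value, $N$ players and $c$ seats, it is $\log\log\min(c+1,N-c)$ plus an explicit constant and a term that vanishes as this minimum grows.

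## 1. Introduction

In Arthur's Santa Fe bar problem (SFBP) [2], each of $N$ people chooses every week between a night at home and a night at a bar with $c$ seats. The outing pays only if at most $c$ people make it. Past attendance is public.

Our starting point is the main theorem of [1] (Theorem 5.2 and Corollary 5.4 there). Suppose that all players attach the same value $\alpha$ to the bar, best-reply to their beliefs, and toss a fair coin when indifferent. Then their beliefs cannot all approach the true probability that the bar is uncrowded, unless $1-\alpha$ lies in a certain finite set. A second theorem in [1] admits approximate best replies, but keeps the fair coin and excludes bars with about $N/2$ seats.

Here is an informal account of what happens without the coin. An accurate forecast must lie within the players' tolerance $\delta_t$ of their point of indifference. If $\delta_t=e^{-Rt}$, the forecasting algorithm must therefore acquire $R$ nats of information about that point per week. Its only source is attendance. The players can put information into attendance by varying their mixed strategies, but they must hold the probability of crowding nearly fixed while doing so. This constraint defines a noisy channel, whose capacity $C$ ought to be the critical rate.

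We prove that it is. The negative statements below hold when the marginal player's value lies outside a null set.

- If beliefs come from a subexponential menu and $R>C$, prediction fails even on average, however ties are broken. With a common value, the long-run mean error is at least an explicit quantity $D$ (Theorem 5.1).
- If beliefs are unrestricted and the coins come from such a menu, the error of exactly rational players cannot decay at an exponential rate above $C$. For a fixed finite set of coins we recover the theorem of [1] (Theorem 6.1).
- Both thresholds and the quantity $D$ are sharp. With suitable fixed belief algorithms, prediction succeeds even at $R=C$ (Theorem 7.1).

### 1.1 Logical Implications

The argument in [1] is a diagonal one: a forecast on either side of indifference refutes itself. A forecast exactly at indifference need not, so every impossibility theorem must restrict the coins or the beliefs in some way (Remark 3.2). Under our restriction, the obstacle is one of counting. Accurate play generates too few likely histories to name a typical real number to the required precision.

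### 1.2 Game-Theoretic Implications

Kalai and Lehrer [9] derive prediction from an absolute continuity hypothesis, and Nachbar [12] shows how hard prediction is to reconcile with optimization. After [1], the closest negative result is that of Foster and Young [4]. They show that exactly rational players with privately perturbed payoffs cannot learn to predict one another in certain games. We borrow their idea that countably many histories cannot accommodate a continuum of indifference conditions. On the positive side, Foster and Young [5] and Noguchi [13] obtain approximate equilibrium from smoothed best replies. Our results locate the boundary between exact and approximate rationality in SFBP. Those papers treat other games and forward-looking players, and their theorems are not special cases of ours.

We keep the model of [1], in which players reply myopically to a belief about crowding that is not conditioned on their own action. Our claims concern prediction in that model, and we make none about convergence to Nash equilibrium.

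### 1.3 Computer Science Implications

The bar is a simple model of a shared resource whose users react to a load forecast. Perdomo [14] shows that randomized forecasts can be calibrated however outcomes react to them. We ask for more, namely closeness to the true probability week by week.

Our tools come from information theory. Lemma 7.4 is Shannon's random coding argument [16], and Theorem 4.3 uses the change of measure familiar from strong converses. Transmitting a real number with the help of feedback goes back to Horstein [8]. Matveev and Savkin [11] identified Shannon capacity as the threshold for almost sure tracking of an unstable linear system. In SFBP the channel is not given in advance. Its admissible inputs depend on the number being sent, and rationality lets the senders use it only while the receiver's estimate is already accurate.

### 1.4 Economic Implications

Play can serve as communication, as in Gossner, Hernández and Neyman [6] and Hart and Mansour [7]. Here only the players tied at the margin are free to communicate. A lone marginal player has capacity zero. Thus, with generic distinct values and fixed belief algorithms, prediction can survive any subexponential tightening of rationality, and no exponential one. Ties help, but only doubly logarithmically in their number (Theorem 8.1).

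## 2. Formalization

There are $N$ players and $c\in\{0,\dots,N-1\}$ seats. Player $n$ has a value $\alpha_n\in(0,1)$. She earns $0$ at home, $\alpha_n$ at the bar if attendance is at most $c$, and $\alpha_n-1$ at the bar otherwise. If she believes that the bar is uncrowded with probability $p$, going is worth $p-\theta_n$, where $\theta_n=1-\alpha_n$ is her *cutoff*.

Let $\theta$ be the $(c+1)$-th smallest cutoff. Let $A$, $K$ and $B$ be the sets of players with cutoffs below, at and above $\theta$. Put $k=|K|$ and $d=c-|A|$, so that $0\le d<k$. The game is *uniform* if all values equal some $\alpha$, in which case $(\theta,k,d)=(1-\alpha,N,c)$.

A *play* consists of a filtration $(\mathcal F_t)$ and $\mathcal F_{t-1}$-measurable beliefs $p_n^t\in[0,1]$ and strategies $q_n^t\in[0,1]$. Given $\mathcal F_{t-1}$, the players attend independently with probabilities $q_n^t$. The attendance $s^t$ is $\mathcal F_t$-measurable, and the history is $h^t=(s^1,\dots,s^t)$. Write
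$$p_0^t=\Pr[s^t\le c\mid\mathcal F_{t-1}],\qquad \varepsilon_t=\max_n|p_n^t-p_0^t|,\qquad \bar\varepsilon_T=\frac1T\sum_{t\le T}\varepsilon_t .$$
The players are *predictive* if $\varepsilon_t\to0$. Logarithms are natural.

**Definition 2.1** A *tolerance of rate* $R\in[0,\infty]$ is a sequence $\delta_t\to0$, either positive or identically zero, with $t^{-1}\log(1/\delta_t)\to R$. A play is *$\delta$-rational* if $q_n^t=1$ whenever $p_n^t>\theta_n+\delta_t$, and $q_n^t=0$ whenever $p_n^t<\theta_n-\delta_t$. It is *exactly rational* if this holds with $\delta\equiv0$.

Nothing is assumed about behavior within the tolerance.

**Definition 2.2** A *menu* $L$ assigns a finite nonempty set $L(h)\subset[0,1]$ to each history, with $\max_{h^t}|L(h^t)|=e^{o(t)}$. Beliefs are *on* $L$ if, almost surely, $p_n^t\in L(h^{t-1})$ for all $n$ and all large $t$. The same term applies to strategies.

A *belief algorithm* is a function from histories to $[0,1]$, as in [1]. Bayesian updating from a fixed prior is an example. Any countable family $f_1,f_2,\dots$ is covered by the single menu $L(h^t)=\{f_i(h^t):i\le t+1\}$, even if the players choose from the family knowing all the values. A menu can also accommodate algorithms that consult $o(t)$ digits of the values in week $t$.

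We next describe the channel. For $q\in[0,1]^k$, let $P_q$ be the law of a sum of independent Bernoulli variables with means $q_1,\dots,q_k$. Put $u(q)=P_q(\{0,\dots,d\})$. For a probability measure $\mu$ on $[0,1]^k$, put
$$P_\mu=\int P_q\,d\mu,\qquad I(\mu)=H(P_\mu)-\int H(P_q)\,d\mu ,$$
where $H$ is entropy. Thus $I(\mu)$ is the mutual information between a random profile and its attendance. The measures $\mu$ form a weakly compact set, on which $I$ is continuous and concave. The maximum of $I$ is $\log(k+1)$, and every maximizer is carried by pure profiles. For a law $\nu$ of full support,
$$\int \mathrm{KL}(P_q\|\nu)\,d\mu=I(\mu)+\mathrm{KL}(P_\mu\|\nu).\tag{1}$$
For a number $x$, we write $H(x)$ for the binary entropy.

**Definition 2.3** For $x\in(0,1)$, the *signaling capacity* is
$$C_{k,d}(x)=\max\{I(\mu): u=x\ \ \mu\text{-almost surely}\}.$$
With $\min\emptyset=\infty$, we also put
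$$\Delta_{k,d}(x,r)=\min\Big\{\int|u-x|\,d\mu: I(\mu)\ge r\Big\},\qquad D(x,R)=\min\{x,\ 1-x,\ \Delta_{N,c}(x,R)\}.$$

Note that $D(x,R)=0$ exactly when $R\le C_{N,c}(x)$, and that $D(x,R)=\min(x,1-x)$ when $R\ge\log(N+1)$.

## 3. An Example: Two Players and One Seat

Let $N=2$, $c=1$ and $\alpha=1/4$. The profiles $(1,1/4)$ and $(1/2,1/2)$ both leave the bar uncrowded with probability $\theta=3/4$, but only the second can leave it empty. By switching between them, the players can send a message without disturbing the forecast.

For general $\alpha$, the constraint $u(q)=\theta$ reads $q_1q_2=\alpha$. Given that the bar is uncrowded, the probability that it is empty then ranges over $[0,w]$, where $w=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. By concavity of entropy, it is best to use only the endpoints. Hence
$$C_{2,1}(\theta)=\theta\max_{0\le\lambda\le1}\big[H(\lambda w)-\lambda H(w)\big]=\theta\log\big(1+e^{-H(w)/w}\big),$$
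which is $\frac34\log\frac{31}{27}$ at $\alpha=1/4$. Two features of the example are general.

**Remark 3.1** If $u=x$ almost surely, crowding is independent of the profile. Therefore
$$C_{k,d}(x)\le x\log(d+1)+(1-x)\log(k-d)\le\log k,$$
and in particular $C_{1,0}=0$. For $k\ge2$ the capacity is positive. Indeed, $u=x$ can be achieved with one mixing player or with $k$ of them, and the two attendance laws have different supports.

**Remark 3.2** Let every belief equal $\theta$. Let $A$ go, $B$ stay, and $K$ play a profile with $u(q)=\theta$. This play is exactly rational and has no prediction error. So there is no impossibility if both beliefs and coins may be tuned exactly to the values.

## 4. A Preliminary Result

We first confine accurate play to the channel of Definition 2.3. Part (a) below is a quantitative form of Theorem 4.6 of [1].

Let $\gamma>0$ be the distance from $\theta$ to $\{0,1\}\cup\{\theta_n:n\notin K\}$. Call week $t$ *calm* if $2(\varepsilon_t+\delta_t)<\gamma$, and *live* if some belief is within $\delta_t$ of $\theta$. Let $\mu_t$ be the empirical distribution of the profiles $q^1,\dots,q^t\in[0,1]^N$.

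**Lemma 4.1** *Every $\delta$-rational play has the following properties.*

*(a) In every week, $|p_0^t-\theta|\le\varepsilon_t+\delta_t$.*

*(b) In a calm week, $A$ goes and $B$ stays. Every calm week is live.*

*(c) If $t_i\to\infty$, $\bar\varepsilon_{t_i}\to0$ and $\mu_{t_i}\to\mu$, then $I(\mu)\le C_{k,d}(\theta)$.*

**Proof 4.2** (a) If $p_0^t>\theta+\varepsilon_t+\delta_t$, every belief exceeds $\theta+\delta_t$. Then all of $A\cup K$ go and $p_0^t=0$, which is absurd. If $p_0^t<\theta-\varepsilon_t-\delta_t$, then all of $K\cup B$ stay and $p_0^t=1$, which is also absurd.

(b) By (a), every belief is within $2\varepsilon_t+\delta_t<\gamma-\delta_t$ of $\theta$. This forces the actions of $A$ and $B$. Also $0<p_0^t<1$, so some member of $K$ mixes, and her belief is within $\delta_t$ of $\theta$.

(c) The function
$$g(q)=\sum_{n\in A}(1-q_n)+\sum_{n\in B}q_n+|u(q_K)-\theta|$$
is bounded and continuous, and $g(q^t)\le\varepsilon_t+\delta_t$ in calm weeks. By Markov's inequality, the proportion of calm weeks up to $t_i$ tends to one. Hence $\int g\,d\mu=0$. Under $\mu$, attendance is therefore $|A|$ plus the attendance of $K$, and $u(q_K)=\theta$. □

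The next theorem bounds the precision with which a history can name a number. Its exceptional set depends only on the menu, so the strategies may depend on the values in any way.

**Theorem 4.3** *For each menu $L$ there is a Lebesgue-null set $F_L$ such that, for every $x\in(0,1)\setminus F_L$ and every play, the following holds almost surely. Whenever $t_i\to\infty$ and $\mu_{t_i}\to\mu$,*
$$\limsup_i\frac1{t_i}\log\frac1{\operatorname{dist}(x,L(h^{t_i}))}\le I(\mu).$$

**Proof 4.4** Fix rationals $a>b>0$ and a rational law $\nu$ of full support on $\{0,\dots,N\}$. For $h=(y_1,\dots,y_t)$ write $\nu(h)=\prod_\tau\nu(y_\tau)$. Define
$$Z_t(x)=e^{bt}\sum_{h\text{ of length }t}\nu(h)\,\mathbf 1\{\operatorname{dist}(x,L(h))\le e^{-at}\}.$$
Then $\int_0^1Z_t(x)\,dx\le e^{(b-a)t+o(t)}$, so $\sum_tZ_t(x)<\infty$ for almost every $x$. Let $F_L$ be the union of the exceptional sets over the countably many triples $(a,b,\nu)$.

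Now fix $x\notin F_L$, a play and a triple. Put
$$\Lambda_t=\sum_{\tau\le t}\log\frac{P_{q^\tau}(s^\tau)}{\nu(s^\tau)}.$$
For a fixed $h$, consider the product $\prod_{\tau\le t}\mathbf 1\{s^\tau=y_\tau\}/P_{q^\tau}(y_\tau)$, where a factor with zero denominator is read as zero. Successive conditioning shows that its mean is at most one. On the event $\{h^t=h,\ \Lambda_t\le bt\}$ it is almost surely at least $e^{-bt}/\nu(h)$. That event thus has probability at most $e^{bt}\nu(h)$. Summing over $h$ gives
$$\Pr\big[\Lambda_t\le bt\ \text{ and }\ \operatorname{dist}(x,L(h^t))\le e^{-at}\big]\le Z_t(x).\tag{2}$$
By the Borel–Cantelli lemma, almost surely the event in (2) occurs only finitely often.

Since $z\log^2z\le1$ on $[0,1]$, the increments of $\Lambda_t$ have uniformly bounded conditional second moments. The strong law for martingales gives
$$\frac{\Lambda_t}t-\int\mathrm{KL}(P_q\|\nu)\,d\mu_t\to0\quad\text{almost surely}.\tag{3}$$

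Take an outcome at which both conclusions hold for all triples, and suppose that the claimed inequality fails along some $(t_i)$. Choose rationals $b<a$ strictly between $I(\mu)$ and the limit superior. By (1), a rational $\nu$ of full support close enough to $P_\mu$ has $\int\mathrm{KL}(P_q\|\nu)\,d\mu<b$. By (3), $\Lambda_{t_i}\le bt_i$ for all large $i$. The event in (2) then occurs infinitely often, a contradiction. □

## 5. A First Negative Result

We now restrict the beliefs and leave the coins entirely free.

**Theorem 5.1** *Let $L$ be a menu and suppose $\theta\notin F_L$. Consider a $\delta$-rational play with beliefs on $L$, where $\delta$ has rate $R$.*

*(a) If $R>C_{k,d}(\theta)$, then $\liminf_T\bar\varepsilon_T>0$ almost surely.*

*(b) If the game is uniform, then $\liminf_T\bar\varepsilon_T\ge D(\theta,R)$ almost surely.*

**Proof 5.2** If $t$ is large and week $t+1$ is live, then $\operatorname{dist}(\theta,L(h^t))\le\delta_{t+1}$. By Theorem 4.3, almost surely,
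$$t_i\to\infty,\quad\text{each week }t_i+1\text{ is live},\quad\mu_{t_i}\to\mu\qquad\Longrightarrow\qquad I(\mu)\ge R.\tag{4}$$

(a) Suppose $\bar\varepsilon_{T_i}\to0$ with $T_i\to\infty$. For large $i$ there is a calm week $t_i+1$ with $T_i/2\le t_i<T_i$. This week is live, and $\bar\varepsilon_{t_i}\le2\bar\varepsilon_{T_i}\to0$. Pass to a subsequence on which $\mu_{t_i}\to\mu$. Then (4) and Lemma 4.1(c) give $R\le I(\mu)\le C_{k,d}(\theta)$, a contradiction.

(b) Write $D=D(\theta,R)$. In a week that is not live, all strategies are pure and $p_0^t\in\{0,1\}$. By Lemma 4.1(a), such a week has
$$\varepsilon_t\ge\min(\theta,1-\theta)-\delta_t\ge D-\delta_t.$$
This settles the case of finitely many live weeks.

Otherwise, let $\tau+1$ be the last live week up to $T$, so that $\tau\to\infty$ with $T$. Lemma 4.1(a) gives $\bar\varepsilon_\tau\ge\int|u-\theta|\,d\mu_\tau-o(1)$. By (4) and compactness, the right side is at least $\Delta_{N,c}(\theta,R)-o(1)\ge D-o(1)$. Therefore
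$$\sum_{t\le T}\varepsilon_t\ge\tau(D-o(1))+(T-\tau-1)D-\sum_{t\le T}\delta_t=TD-o(T).\qquad\square$$

**Corollary 5.3** *In the uniform game there is a single null set of values $\alpha$ outside which the following holds. If $R>C_{N,c}(1-\alpha)$, then $\delta$-rational players with computable belief algorithms almost surely fail to be predictive, whichever algorithms and tie-breaking rules they choose.*

This is Theorem 5.1(a) for a menu that covers the countably many computable algorithms.

## 6. A Second Negative Result

We next restrict the coins and leave the beliefs entirely free, as in [1]. The coins may now adapt to the history. Given a menu $L$, put
$$L'(h)=\{P_q(\{0,\dots,c\}):q\in L(h)^N\}.$$
This is again a menu, since $|L'(h)|\le|L(h)|^N$.

**Theorem 6.1** *Consider a $\delta$-rational play with strategies on $L$.*

*(a) If $L$ is constant, so that $L'$ is a fixed finite set $F$, then $\liminf_t\varepsilon_t\ge\operatorname{dist}(\theta,F)$ almost surely.*

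*(b) If $\theta\notin F_{L'}$, then almost surely on the event $\bar\varepsilon_T\to0$,*
$$\limsup_t\frac1t\log\frac1{\varepsilon_t+\delta_t}\le C_{k,d}(\theta).$$

**Proof 6.2** For large $t$ we have $p_0^{t+1}\in L'(h^t)$. Lemma 4.1(a) then gives $\operatorname{dist}(\theta,L'(h^t))\le\varepsilon_{t+1}+\delta_{t+1}$, which proves (a). For (b), choose weeks $t_i+1$ that realize the limit superior and along which $\mu_{t_i}$ converges. Apply Theorem 4.3 and Lemma 4.1(c). □

The main theorem of [1] follows from (a) with a uniform game, $\delta\equiv0$ and $L=\{0,1/2,1\}$. Part (c) of the next theorem shows that, for adaptive coins, the exponent in (b) cannot be lowered.

## 7. A Positive Result

A *rule* gives each player a belief algorithm, which does not depend on any value, and a strategy that depends only on the history and her own cutoff. In particular, a rule is not told $\theta$, $K$ or $d$. The rules below are coordinated protocols designed to match the lower bounds, and we do not offer them as models of human behavior.

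**Theorem 7.1** *Fix $N$, $c$ and a tolerance $\delta$ of rate $R$.*

*(a) There is a $\delta$-rational rule under which $\varepsilon_t\to0$ almost surely, for every profile of values with $R\le C_{k,d}(\theta)$.*

*(b) There is a $\delta$-rational rule under which $\limsup_T\bar\varepsilon_T\le D(\theta,R)$ almost surely, in every uniform game.*

*(c) If $0<R<\infty$, there is a menu $L$ such that every profile of values with $R<C_{k,d}(\theta)$ admits an exactly rational play with strategies on $L$ in which, almost surely, $\varepsilon_t\le e^{-Rt}$ for all large $t$.*

We need two lemmas. Fix $k\le N$ and $d$. For $\ell\in\{1,\infty\}$ and $r\le\log(k+1)$, put
$$\Delta^\ell(x,r)=\min\{\|u-x\|_{L^\ell(\mu)}:I(\mu)\ge r\},$$
so that $\Delta^1=\Delta_{k,d}$. The minimum exists by compactness and lower semicontinuity. It is nondecreasing in $r$ and 1-Lipschitz in $x$. Carathéodory's theorem, applied to $q\mapsto(P_q,H(P_q),|u(q)-x|)$ on the support of a minimizer, gives a minimizer with at most $k+4$ atoms. We always use such a minimizer.

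**Lemma 7.2** *Let $r_j\to R<\log(k+1)$. Then $\limsup_j\Delta^1(x,r_j)\le\Delta^1(x,R)$. If $R\le C_{k,d}(x)$, then also $\Delta^\infty(x,r_j)\to0$.*

**Proof 7.3** Mix a minimizer for $\Delta^1(x,R)$ with weight $\eta$ of a measure that has $I=\log(k+1)$. By concavity the information exceeds $R$, while the cost rises by at most $\eta$. This proves the first claim.

For the second, take a finitely supported $\mu$ that attains $C_{k,d}(x)$, and one of its atoms $q$. Since $0<u(q)<1$, some coordinate $q_n$ lies in $(0,1)$. For small $\eta>0$, split the atom into two equal halves with coordinates $q_n\pm\eta$. As $P_q$ is affine in $q_n$, the law $P_\mu$ is unchanged and $u$ moves by at most $\eta$. The two new attendance laws have different means, so strict concavity of entropy strictly increases $I$. Thus $\Delta^\infty(x,r)\le\eta$ for some $r>C_{k,d}(x)$. □

**Lemma 7.4** *Let $\beta=4N+8$ and let $\mu$ have finite support. Suppose that $j^2>\beta$ and $\log M\le j^4I(\mu)-2j^3$. Then there are $M$ words, each a sequence of $j^4$ atoms of $\mu$, and a decoder, with two properties. In every word, the average of $|u-x|$ is at most $\int|u-x|\,d\mu+1/j$. When any word is played, the decoder recovers it from the attendances with probability at least $1-\beta/j^2$.*

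**Proof 7.5** Draw $2M$ words with independent letters of law $\mu$. Given the attendances, the *score* of a word is the sum of $\log(P_q(s)/P_\mu(s))$ over its letters $q$ and the corresponding attendances $s$. Decode to the unique word with score above $j^4I(\mu)-j^3$, and arbitrarily if there is no such unique word.

For the word played, the terms are independent, with mean $I(\mu)$ and variance at most $2(N+1)$. By Chebyshev's inequality, it fails the test with probability at most $2(N+1)/j^2$. For any other word, the exponential of the score has mean one. So some other word passes with probability at most $2Me^{-j^4I(\mu)+j^3}\le2e^{-j^3}\le1/j^2$. By Chebyshev's inequality again, a given word violates the cost bound with probability at most $1/j^2$.

Assign to each word its decoding error probability, plus one if it violates the cost bound. For some realization, these numbers average at most $\beta/(2j^2)$. Keep the best $M$ words. Their numbers are at most $\beta/j^2<1$. □

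**Proof 7.6 (of Theorem 7.1)** We first construct, for $R<\infty$, one rule for each $\ell\in\{1,\infty\}$.

*Schedule.* The sequence $\rho_t=\sup_{\tau\ge t}\tau^{-1}\log(1/\delta_\tau)$ is nonincreasing with limit $R$, and $\exp(-\sum_{\tau\le t}\rho_\tau)\le\delta_t$. Replace $\delta$ by this smaller tolerance. We may then assume that $\delta_t$ is nonincreasing and that $\log(\delta_t/\delta_{t+1})\to R$.

Divide time into blocks. Block $j$ has $Nj+j^4$ weeks and ends in week $T_j$. Put $M_j=\lceil\delta_{T_j}/\delta_{T_{j+1}}\rceil$, so that $j^{-4}\log M_j\to R$.

*The rule.* To *reply exactly* means to go if and only if one's belief is at least one's cutoff. A belief of $0$ then keeps a player at home. All intervals below are open on the left and closed on the right. Play proceeds in epochs, and epoch $i$ has three steps.

1. **Census.** All players reply exactly. Take the players one at a time, giving the others belief $0$, and use $i$ bisections to reveal which dyadic interval of length $2^{-i}$ contains each cutoff. These data identify the interval $J$ that contains $\theta$. Let $\hat K\supseteq K$ be the set of players with cutoffs in $J$, and let $\hat k=|\hat K|$. Let $\hat d$ be $c$ minus the number of cutoffs below $J$. Then $0\le\hat d<\hat k$.

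2. **Search.** All players reply exactly. Cut $J$ into $\hat k+1$ equal pieces. Give the $\hat k$ cut points as beliefs to the members of $\hat K$, one each, and give the others belief $0$. If attendance is $s$, replace $J$ by its $(\hat k+1-s)$-th piece from the left. Repeat until the start of a block $j$ with $|J|\le\delta_{T_j}$. If $\hat K=K$, this step keeps $\theta$ in $J$.

3. **Tracking.** Throughout block $j$, every belief is the midpoint $x$ of $J$. Players with cutoffs outside $J$ reply exactly. Those with cutoffs in $J$, all of whom belong to $\hat K$, follow a script with two parts.

   - *Roll call.* There are $N$ runs of $j$ weeks. Each run calls one member of $\hat K$, and every member is called at least once. The called player goes with probability $1-x$. A fixed set of $\hat d$ other members go, and the remaining members stay.
   - *Message.* Put $r_j=\min\{\log(\hat k+1),\ j^{-4}\log M_j+2/j\}$, and let $\mu$ attain $\Delta^\ell(x,r_j)$ for $(\hat k,\hat d)$. Take $M_j$ words and a decoder from Lemma 7.4. If its hypotheses fail, take any words over the atoms of $\mu$ and any decoder. Cut $J$ into $M_j$ equal pieces, one for each word. Each scripted player takes the word of the piece containing her own cutoff, and plays her coordinate of its successive letters.

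   If attendance was constant during some run, the epoch ends with this block. Otherwise, replace $J$ by the decoded piece, whose length is at most $\delta_{T_{j+1}}$, and track block $j+1$.

The beliefs are functions of the history alone. A player departs from an exact reply only when her cutoff is within $|J|/2\le\delta_{T_j}/2\le\delta_t$ of her belief. So the rule is $\delta$-rational in every week, whatever the values.

*The epochs stop.* Assume $R<\log(k+1)$. Every search ends, because $|J|$ shrinks by a factor $\hat k+1>e^R$ each week and $T_j/T_{j-1}\to1$.

Call a tracking block *sound* if $\hat K=K$ and $\theta\in J$. A *mishap* is a sound block with a constant run or a decoding error. In a sound block, $A$ goes, $B$ stays, the members of $K$ all play the same word, and $|x-\theta|\le\delta_{T_j}$. For large $j$, Lemma 7.4 applies to such a block, and $\max(x,1-x)\le\kappa$ for a constant $\kappa<1$. Block $j$ is then a mishap with probability at most $\beta/j^2+2N\kappa^j$. Almost surely there are only finitely many mishaps.

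For all large $i$, the census gives $\hat K=K$. Such an epoch starts its tracking with a sound block, and cannot end unless it contains a mishap. Hence there is a last epoch.

If a member of $\hat K$ has her cutoff outside $J$ in a tracking block, then everyone plays a fixed pure strategy during her run, and the epoch ends. In the last epoch, therefore, all cutoffs of $\hat K$ remain in $J$ forever. Since $|J|\to0$ and $K\subseteq\hat K$, we get $\hat K=K$ and $\theta\in J$. So almost surely all late blocks are sound.

*The errors.* In a sound block, the roll call has $p_0^t=x$ and no error. In the message part, the error is $|u(q)-x|$ for the current letter $q$. For large $j$, we obtain the following bounds.

- If $\ell=\infty$, each such error is at most $\Delta^\infty(\theta,r_j)+|x-\theta|$.
- If $\ell=1$, their average is at most $\Delta^1(\theta,r_j)+|x-\theta|+1/j$.

Moreover $r_j\to R$ and $x\to\theta$.

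*Part (a).* The claim is vacuous if $R=\infty$. Otherwise take $\ell=\infty$. By Remark 3.1, $R\le C_{k,d}(\theta)$ implies $R<\log(k+1)$. Lemma 7.2 now gives $\varepsilon_t\to0$.

*Part (b).* If $R<\log(N+1)$, the rule with $\ell=1$ has $\limsup\bar\varepsilon_T\le\Delta_{N,c}(\theta,R)$. This follows from Lemma 7.2, since block $j$ has length $o(T_j)$. It remains true if the first epoch starts late.

We combine this rule with a fallback in which everyone replies exactly to a common belief. Maintain an interval $(y,z]\ni\theta$, initially $(0,1]$. When $t$ is a perfect square, use its midpoint as the belief and bisect. In other weeks, use belief $z$ if the midpoint is at most $1/2$, and belief $y$ otherwise. In the first case all go and the error is $z$. In the second all stay and the error is $1-y$. The mean error tends to $\min(\theta,1-\theta)$, which suffices when $R\ge\log(N+1)$.

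When $R<\log(N+1)$, begin with the fallback. Switch permanently to the epochs once $\Delta_{N,c}(x,R)<\min(x,1-x)$ for every $x\in(y,z]\cap(0,1)$. By continuity in $x$, the switch occurs if and only if this inequality holds at $\theta$. In both cases $\limsup\bar\varepsilon_T\le D(\theta,R)$.

*Part (c).* Use the rule of (a) with $\delta_t=e^{-Rt}$, but let each scripted player take her own cutoff as her belief. The strategies are unchanged, and the play is now exactly rational. Each strategy is $0$, $1$, $1-x$ or a coordinate of an atom of $\mu$. These numbers form a menu of bounded size. For large $j$ we have $r_j<C_{k,d}(\theta)$, so $\Delta^\infty(\theta,r_j)=0$. Every error in such a sound block is at most $2|x-\theta|\le\delta_{T_j}\le e^{-Rt}$. □

**Corollary 7.7** *Fix a tolerance of rate $R$. Under the rule of Theorem 7.1(a), for $\theta$ outside a null set, the players are almost surely predictive if and only if $R\le C_{k,d}(\theta)$. Under the rule of Theorem 7.1(b), $\bar\varepsilon_T\to D(\theta,R)$ almost surely in almost every uniform game. No $\delta$-rational rule improves on either conclusion for a set of $\theta$ of positive measure.*

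Indeed, the beliefs of any rule lie on a menu of size at most $N$, so Theorem 5.1 applies.

## 8. A Large Bar

It remains to estimate the threshold. In a large bar, fixing the probability of crowding ties the center of the attendance distribution to its spread, so that only the spread carries information. Noncoherent fading channels behave similarly, and our upper bound follows the duality method that Lapidoth and Moser [10] used for them.

**Theorem 8.1** *Fix $x\in(0,1)$, and let $W$ be normal with variance one and $\Pr[W<0]=x$. As $m=\min(d+1,k-d)\to\infty$,*
$$C_{k,d}(x)=\log\log m+H(x)+\mathbb E\log|W|-\tfrac12\log(8\pi e)+o(1).$$

We use the following local limit theorem (see Pitman [15]). Let $S$ be a sum of independent Bernoulli variables with variance $\sigma^2>0$, and let $\varphi$ be the standard normal density. Then
$$\sup_{s\in\mathbb Z}\big|\sigma\Pr[S=s]-\varphi((s-\mathbb ES)/\sigma)\big|=O(1/\sigma),$$
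with an absolute constant. In particular, $\Pr[S=s]=O(1/\sigma)$.

**Proof 8.2** Let $\Gamma$ denote the claimed expression without the $o(1)$ term. Implied constants may depend on $x$.

Suppose $u(q)=x$. Let $S$ have law $P_q$ and variance $\sigma^2$, and put $Y=S-d-\frac12$. Since $\Pr[Y<0]=x$, Chebyshev's inequality gives $|\mathbb EY|=O(\sigma)$, and so $\mathbb EY^2=O(\sigma^2)$. Also
$$\sigma^2\le\min(\mathbb ES,\,k-\mathbb ES)\le m+O(\sigma),$$
so $\sigma=O(\sqrt m)$. At most $4r$ points of $\mathbb Z+\frac12$ lie in $[-r,r]$, so $\Pr[|Y|\le y\sigma]=O(y)$ for all $y>0$. It follows that $\log(|Y|/\sigma)$ has a uniformly bounded second moment.

Along any sequence of such profiles with $\sigma\to\infty$, the central limit theorem and the constraint $\Pr[Y<0]=x$ give $Y/\sigma\Rightarrow W$. Consequently,
$$\mathbb E\log|Y|=\log\sigma+\mathbb E\log|W|+o(1),\qquad H(P_q)\ge\log\sigma+\tfrac12\log(2\pi e)-o(1).\tag{5}$$
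The first estimate follows from uniform integrability. For the second, write $H(P_q)-\log\sigma=-\sum_sP_q(s)\log(\sigma P_q(s))$. By the local limit theorem, the sum over $|s-\mathbb ES|\le a\sigma$ converges to $-\int_{-a}^a\varphi\log\varphi$. The remaining terms sum to at least $-O(a^{-2})$, because $\sigma P_q(s)$ is bounded. Now let $a\to\infty$.

*Upper bound.* Put $G=\sqrt m\log m$. On $\mathbb Z+\frac12$, define the probability law
$$\nu_1(y)=\frac{x\mathbf 1\{y<0\}+(1-x)\mathbf 1\{y>0\}}{Z\,|y|\,(1+|y|/G)},$$
whose normalizer satisfies $Z=\log G+O(1)\sim\frac12\log m$. Identify $P_q$ with the law of $Y$. Then
$$\mathrm{KL}(P_q\|\nu_1)=\log Z+H(x)+\mathbb E\log|Y|-H(P_q)+O(\sigma/G).$$
Fix $\eta\in(0,1)$. By (5), there is a $\sigma_0$ such that this is at most $\Gamma+\eta$ whenever $\sigma\ge\sigma_0$ and $m$ is large. For $\sigma<\sigma_0$, the law $\nu_2(y)\propto2^{-|y|}$ has $\mathrm{KL}(P_q\|\nu_2)=O(1+\sigma_0)$. Apply (1) with $\nu=(1-\eta)\nu_1+\eta\nu_2$. Since $\Gamma\to\infty$, for large $m$ we get
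$$C_{k,d}(x)\le\Gamma+\eta-\log(1-\eta).$$

*Lower bound.* Let $V$ be uniform on $[0,\frac12\log m]$, and put $i=\lfloor e^{2V}\rfloor\le m$. Let $d-\lfloor i/2\rfloor$ players go, let $i$ others toss a coin of bias $b_i$, and let the rest stay. The definition of $m$ makes this possible. Choose $b_i\in(0,1)$ so that $u=x$. By Chebyshev's inequality, $b_i\to\frac12$ as $i\to\infty$. Thus $\sigma e^{-V}$ lies between positive constants and tends to $\frac12$ as $V\to\infty$.

Put $U=\log|Y|-V$. Its second moment is bounded, and as $m\to\infty$,
$$(U,\operatorname{sgn}Y)\Rightarrow(\log|W/2|,\operatorname{sgn}W).$$
Write $\mathrm{Ent}$ for differential entropy, with counting measure on the sign. Then
$$C_{k,d}(x)\ge\mathrm{Ent}(V)-\mathrm{Ent}(V\mid Y),\qquad \mathrm{Ent}(V)=\log(\tfrac12\log m),$$
and
$$\mathrm{Ent}(V\mid Y)=\mathrm{Ent}(U\mid Y)\le\mathrm{Ent}(U\mid\operatorname{sgn}Y)=\mathrm{Ent}(U,\operatorname{sgn}Y)-H(x).$$
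The quantity $\mathrm{Ent}(U,\operatorname{sgn}Y)$ equals $\log4+\mathbb E|U|$ minus the relative entropy of the pair with respect to the density $\frac14e^{-|v|}$ on $\mathbb R\times\{\pm1\}$. The mean $\mathbb E|U|$ converges by uniform integrability, and relative entropy is weakly lower semicontinuous. Therefore
$$\limsup\mathrm{Ent}(U,\operatorname{sgn}Y)\le\mathrm{Ent}(\log|W/2|,\operatorname{sgn}W)=\tfrac12\log(2\pi e)-\mathbb E\log|W|,$$
where the equality is a change of variables. Combining these estimates gives $C_{k,d}(x)\ge\Gamma-o(1)$. □

In the uniform game with $\alpha=1/2$, for example, the critical weekly factor $e^C$ by which the tolerance may shrink is asymptotic to a constant, about $0.128$, times $\log\min(c+1,N-c)$.

## 9. Conclusion

The conflict between rationality and prediction in SFBP does not depend on a fair coin, a common value, or exact optimization. For beliefs on a subexponential menu and almost every marginal value, it arises once the tolerance shrinks at a rate above the signaling capacity of the marginal players. Up to and including that rate, a single rule is both $\delta$-rational and predictive. In almost every uniform game, the least long-run mean error is $D(1-\alpha,R)$. It is zero up to the threshold, positive beyond it, and equal to $\min(\alpha,1-\alpha)$ once $R\ge\log(N+1)$.
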